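# Large deviations of the lasso diffusion and best subset selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the convexity of the lasso survives in the finite-time large deviations of the diffusion $dX=-\{A^\top(AX-y)+\mu\,\mathrm{sgn}(X)\}dt+\varepsilon\,dW$. Consider a noiseless trajectory that stays in an open orthant until time $1$, when some coordinates reach zero together, with nonzero speed and under a strict sticking condition. Near such a trajectory, the rescaled cost of a transition between two points converges to the value of an $\ell_0$-penalised nonnegative least squares problem. When the diffusion is pinned to a suitable small box, its rescaled sticking times converge in law to a spike-and-slab posterior. The optimal value of every best subset selection problem is, up to an explicit additive constant, a limit of such costs, and the transition cost is NP-hard to approximate within any constant factor. We also prove hardness for sparse designs in any prescribed neighbourhood of the identity: at each sufficiently small fixed noise level, the probability that $X(1)$ lies in a half-space of $\mathbb R^d$ is NP-hard to approximate within a factor $e^{cd}$, for some $c>0$.

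## 1. Introduction

Fix an $n\times d$ matrix $A$, a vector $y\in\mathbb R^n$ and a number $\mu>0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|x\|_0$ for the number of nonzero coordinates of $x$, and $\mathbf 1=(1,\dots,1)^\top$. The lasso [19] minimises the convex function
$$U(x)=\tfrac12|Ax-y|^2+\mu\|x\|_1 .$$
It is the standard tractable substitute for best subset selection, which uses the penalty $\|x\|_0$ and is NP-hard [18]. The lasso diffusion is
$$dX=-\{A^\top(AX-y)+\mu\,\mathrm{sgn}(X)\}\,dt+\varepsilon\,dW,\qquad X(0)=x, \tag{1}$$
where $W$ is a Brownian motion and $\mathrm{sgn}(0)$ may take any value in $[-1,1]$. Its invariant density is proportional to $e^{-2U/\varepsilon^2}$. At equilibrium, the rate function is therefore the convex function $2(U-\min U)$.

Dermoune, Es-Sebaiy and Ouknine [13], extending Boué, Dupuis and Ellis [9], described the rate function $I$ of the paths of (1) on $[0,1]$. The rate function of $X(1)$ is the *transition cost*
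$$V(x,z)=\min\{I(\varphi):\ \varphi(0)=x,\ \varphi(1)=z\}.$$
What kind of optimisation problem is this? Without the penalty it is a convex quadratic problem, and at equilibrium it is replaced by the lasso objective. We show that at finite time it contains the very problem that the lasso was designed to avoid.

- Near a trajectory whose coordinates land on zero as in hypothesis (H) of Section 3, $V$ is to leading order an $\ell_0$-penalised nonnegative regression. The regression coefficients are the rescaled sticking times of the optimal path (Theorem 1).
- In the same setting we find the exact asymptotic probability of a suitable small box. Given this event, the rescaled sticking times converge in total variation to a spike-and-slab posterior (Theorem 2).
- Approximating $V$ within any constant factor is NP-hard (Theorem 3).
- For sparse, nearly orthogonal designs and small fixed $\varepsilon$, the probability of a half-space is NP-hard to approximate within a factor $e^{cd}$ (Theorem 4).

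The first two results are local, and the last two concern the worst case over the data.

The closest earlier work is one-dimensional, where (1) is Brownian motion with dry friction. Baule, Cohen and Touchette [5, 6] found that an optimal path either slips or sticks at zero, and they located the boundary between the two regimes. For $d=1$, Theorem 1 is a local form of their result. The exact transition density for a two-valued drift is in [15], and [11] compares the exact and weak-noise densities for dry friction. Here we determine how these binary choices interact through the design.

For smooth potentials, bridges are governed by $|\nabla U|^2-\varepsilon^2\Delta U$ rather than by $U$. Conforti and von Renesse [12] prove functional inequalities for bridges when that function is uniformly convex. Conditioning is known to be intractable for diffusion models with neural network scores, assuming that one-way functions exist [14]. We know of no earlier link between the transitions of (1) and subset selection, and of no hardness result for its large deviations.

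## 2. Limit as $\varepsilon\to0$

We recall the large deviation principle in the form that we need. Put
$$Q=A^\top A,\qquad K(x)=A^\top(Ax-y)+\mu\mathbf 1 .$$
Thus $K=\nabla U$ in the open positive orthant. Equation (1) has a unique solution when $\varepsilon W$ is replaced by any continuous path $\omega$ with $\omega(0)=0$; see [10].

**Lemma 1.** *Let $\varphi,\tilde\varphi$ be solutions with inputs $\omega,\tilde\omega$. Set $D_i=\sup_{[0,1]}|\varphi_i-\tilde\varphi_i|$ and $\omega_i^*=\sup_{[0,1]}|\omega_i-\tilde\omega_i|$. Then*
$$|D|\le e^{\|Q\|}\big(|\varphi(0)-\tilde\varphi(0)|+2|\omega^*|\big).$$

**Proof.** Let $\Delta=\varphi-\tilde\varphi$. Where $\Delta_i\neq0$, the difference $\mathrm{sgn}\,\varphi_i-\mathrm{sgn}\,\tilde\varphi_i$ vanishes or has the sign of $\Delta_i$. Integrating from the last zero of $\Delta_i$ before $t$, or from $0$ if there is none, gives
$$|\Delta_i(t)|\le|\Delta_i(0)|+2\omega_i^*+\int_0^t|(Q\Delta)_i|\,ds .$$
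Take running suprema, then apply Minkowski's inequality and Gronwall's lemma. ∎

We call $v\in L^2$ a *control* for an absolutely continuous path $\varphi$ if, almost everywhere,
$$\dot\varphi=-K(\varphi)+r+v, \tag{2}$$
where $r$ is measurable with values in $[0,2\mu]^d$, $r_i=0$ on $\{\varphi_i>0\}$, and $r_i=2\mu$ on $\{\varphi_i<0\}$. By Lemma 1, Schilder's theorem and the contraction principle, $X$ satisfies the large deviation principle with speed $\varepsilon^{-2}$ and good rate function
$$I(\varphi)=\min_v\frac12\int_0^1|v|^2dt=\frac12\int_0^1\mathrm{dist}\big(-\dot\varphi,\partial U(\varphi)\big)^2dt .$$
Up to the normalising factor $\frac12$, this is the rate function of [13].

The case $A=0$ shows where the $\ell_0$ penalty comes from. Expanding the square gives
$$I(\varphi)=U(\varphi(1))-U(\varphi(0))+\frac12\int_0^1\big(|\dot\varphi|^2+\mu^2\|\varphi\|_0\big)dt .$$

## 3. Preliminary results

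**I) The reference trajectory.** Let $x^0$ solve $\dot x^0=-K(x^0)$ on $[0,1]$, and put
$$z^0=x^0(1),\qquad E=\{i:z_i^0=0\},\qquad \kappa=K(z^0).$$
We assume
$$x_i^0(t)>0\ \text{ for all } i \text{ and all } t<1,\qquad 0<\kappa_i<2\mu\ \text{ for } i\in E. \tag{H}$$
The second condition reads $|(A^\top(Az^0-y))_i|<\mu$. It says that the coordinates in $E$ arrive at zero with speed $\kappa_i>0$ and that friction is strong enough to hold them there. Other orthants reduce to this one by changing the signs of columns of $A$.

Such trajectories exist on a short time interval for every $A$, provided $\|A^\top y\|_\infty<\mu$: solve backwards from $z^0=0$. Multiplying $U$ by the length of the interval rescales it to $[0,1]$.

**II) The perturbed data.** Fix $\xi\in\mathbb R^d$, $\gamma\in\mathbb R^n$ and $\zeta\in\mathbb R^d$, with $\zeta_i>0$ on $E$ and $\zeta_i=0$ off $E$. For small $\eta>0$ put
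$$x_\eta=x^0(0)+\eta\xi,\qquad y_\eta=y+\eta\gamma,\qquad z_\eta=z^0+\eta^2\zeta .$$
Let $V_\eta$ be the cost from $x_\eta$ to $z_\eta$ for the response $y_\eta$. In (2), $K$ is then replaced by $K_\eta=K-\eta A^\top\gamma$. Define
$$\Sigma=\int_0^1e^{-2tQ}dt,\qquad m=e^{-Q}\xi+\int_0^1e^{-tQ}A^\top\gamma\,dt,\qquad q(u)=\tfrac12(u+m)^\top\Sigma^{-1}(u+m).$$
Since $\max(1,s)\le s/(1-e^{-s})\le1+s$ for $s>0$, we have
$$\mathrm{Id}\le\Sigma^{-1},\qquad 2Q\le\Sigma^{-1}\le\mathrm{Id}+2Q. \tag{3}$$

Let $M\ge2$ bound $d,\ \mu,\ \|Q\|,\ |\xi|,\ |A^\top\gamma|,\ |\zeta|$ and $\sup|\dot x^0|$. By (H) we may take $M$ so large that
$$x_i^0(t)\ge\frac{1-t}M\ \text{ and }\ \frac1M\le\kappa_i\le2\mu-\frac1M\quad(i\in E),\qquad x_i^0(t)\ge\frac1M\quad(i\notin E). \tag{4}$$
In Sections 5 and 6, all constants $C$, $C_1$ and all constants implied by $O(\cdot)$ are bounded by absolute powers of $M$. Likewise, $\eta$ is smaller than a sufficiently high absolute power of $1/M$.

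**III) Controlled paths.** Let $\varphi$ start at $x_\eta$ and have control $v$. Then $\Delta=\varphi-x^0$ satisfies $\dot\Delta=-Q\Delta+\eta A^\top\gamma+r+v$. Hence
$$\varphi(1)=z^0+\eta m+\int_0^1e^{-(1-t)Q}(r+v)\,dt. \tag{5}$$
If $r_i>0$, then $\varphi_i\le0\le x_i^0$, so $r\cdot\Delta\le0$. Also $\Delta\cdot Q\Delta\ge0$. It follows that $\frac d{dt}|\Delta|\le M\eta+|v|$, and
$$\sup_{[0,1]}|\varphi-x^0|\le2M\eta+\|v\|_{L^2}. \tag{6}$$

## 4. Best subset variational representation

On the cone $\mathcal C=\{u\in[0,\infty)^d: u_i=0\text{ for }i\notin E\}$, define
$$\Phi(u)=q(u)+\sum_{i:\,u_i>0}\lambda_i,\qquad \lambda_i=2\kappa_i\zeta_i .$$
This function is lower semicontinuous and coercive, so it attains its minimum.

**Theorem 1.** *Assume (H). There is an absolute constant $j$ such that, for $0<\eta\le M^{-j}$,*
$$\big|\eta^{-2}V_\eta-\min_{\mathcal C}\Phi\big|\le M^j\sqrt\eta .$$
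*Suppose in addition that $\Phi$ has a unique minimiser $u^*$, and let $\varphi^\eta$ be any optimal path for $V_\eta$. Then, as $\eta\to0$,*
$$\frac{\kappa_i}{\eta}\,\mathrm{Leb}\{t:\varphi_i^\eta(t)\le0\}\longrightarrow u_i^* .$$
*For small $\eta$, the coordinates of $\varphi^\eta$ that touch zero are exactly those with $u_i^*>0$.*

The proof occupies Sections 5 and 6. We first show that every best subset problem appears in this way. Let $B$ be an $n\times N$ matrix, $f\in\mathbb R^n$ and $\lambda>0$. Let $\hat\beta$ be the least squares solution of minimal norm, and put
$$\Psi(\beta)=|B\beta-f|^2-|B\hat\beta-f|^2+\lambda\|\beta\|_0=|B(\beta-\hat\beta)|^2+\lambda\|\beta\|_0 .$$

**Corollary.** *Let $V_{k,\eta}$ be the transition cost in dimension $2N$ for*
$$A=k\,[B,\,-B],\qquad y=\eta kf,\qquad\mu=1,\qquad x=\mathbf 1,\qquad z=\tfrac12\lambda k^2\eta^2\,\mathbf 1 .$$
*Then*
$$\lim_{k\to\infty}\lim_{\eta\to0}\ (k\eta)^{-2}V_{k,\eta}=\min_{\mathbb R^N}\Psi .$$

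**Proof.** Since $A\mathbf 1=0$, the path $x^0(t)=(1-t)\mathbf 1$ satisfies (H) for the response $0$, with $E=\{1,\dots,2N\}$ and $\kappa=\mathbf 1$. Here $\xi=0$, $\gamma=kf$ and $\lambda_i=k^2\lambda$.

Put $h=\frac12(\hat\beta,-\hat\beta)$. The normal equations give $A^\top\gamma=Qh$, so $m=h-e^{-Q}h$. In particular $|m|\le|\hat\beta|$ and $|A(m-h)|=|Ae^{-Q}h|\le|\hat\beta|$. By (3),
$$|A(u+m)|^2\le q(u)\le|A(u+m)|^2+|u+m|^2 .$$
For $u=(u',u'')\in\mathcal C$ and $\beta=u''-u'$, we have $|A(u+h)|=k|B(\beta-\hat\beta)|$ and $\|u\|_0\ge\|\beta\|_0$. Conversely, each $\beta$ comes from $u=(\beta^-,\beta^+)$, for which $\|u\|_0=\|\beta\|_0$ and $|u|=|\beta|$. The triangle inequality now gives, for every $\beta$,
$$\sqrt{\min\Psi}-\frac{|\hat\beta|}k\ \le\ \frac{\sqrt{\min\Phi}}k\ \le\ \sqrt{\Psi(\beta)}+\frac{2|\hat\beta|+|\beta|}k. \tag{7}$$
Apply Theorem 1 and let $k\to\infty$. ∎

## 5. Transition cost: upper bound

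Let $u$ minimise $\Phi$. From $q(u)\le q(0)$ and (3) we get $|u|\le C$. Put
$$v^0(t)=-\eta\,e^{-(1-t)Q}\Sigma^{-1}(u+m),$$
and let $\psi$ solve the linear equation $\dot\psi=-K_\eta(\psi)+v^0$ with $\psi(0)=x_\eta$. Then
$$\psi(1)=z^0-\eta u,\qquad\frac12\int_0^1|v^0|^2dt=\eta^2q(u),\qquad|\psi-x^0|+|\dot\psi-\dot x^0|\le C_1\eta .$$
Set $\tau=M(C_1+1)\eta$ and $J=[1-\tau,1]$. By (4), all coordinates of $\psi$ are positive on $[0,1-\tau]$, and those outside $E$ are positive on $[0,1]$. On $J$ we have $\dot\psi=-\kappa+O(\eta)$.

Define $\varphi=\psi$ on $[0,1-\tau]$. On $J$, define
$$\varphi_i(t)=\begin{cases}\psi_i(t)+\eta^2\zeta_i\,(t-1+\tau)/\tau,&u_i=0,\\[2pt] \max\{\psi_i(t),\ 0,\ \eta^2\zeta_i-\kappa_i(1-t)\},&u_i>0.\end{cases}$$
This path is Lipschitz and joins $x_\eta$ to $z_\eta$. On $J$ it stays within $C\eta$ of $z^0$, so $K_\eta(\varphi)=\kappa+O(\eta)$ there. We use the control $v^0$ before time $1-\tau$, and the following control on $J$.

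1) Suppose $u_i=0$. Then $\varphi_i>0$ on $J$; for $i\in E$ this holds because $\psi_i$ decreases to $\psi_i(1)=0$. Hence $v_i=\dot\varphi_i+K_{\eta,i}(\varphi)=O(\eta)$.

2) Suppose $u_i>0$. Almost everywhere on $\{\varphi_i=\psi_i>0\}$ we again have $v_i=O(\eta)$. On $\{\varphi_i=0\}$ we take $v_i=0$ and $r_i=K_{\eta,i}(\varphi)$, which lies in $[0,2\mu]$ by (4). The rest of $J$ has measure at most $\eta^2\zeta_i/\kappa_i$, and there $v_i=2\kappa_i+O(\eta)$. This last part costs at most $2\kappa_i\zeta_i\eta^2+O(\eta^3)$.

Adding these contributions gives
$$V_\eta\le\eta^2\min\Phi+C\eta^3. \tag{8}$$

## 6. Transition cost: lower bound

Let $\varphi$ be an optimal path and $v$ its minimal control. By (8), $\|v\|_{L^2}\le C\eta$. By (4) and (6), there is an interval $J=[1-\tau,1]$ with $\tau=C\eta$ such that $\varphi_i(t)\le0$ is possible only for $i\in E$ and $t\in J$. Moreover
$$K_\eta(\varphi)=\kappa+O(\eta)\ \text{ on }J,\qquad\int_J|v|\,dt\le\sqrt\tau\,\|v\|_{L^2}\le C\eta^{3/2}. \tag{9}$$
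Let $S\subset E$ be the set of coordinates that touch zero, and put
$$u_i=\frac{\kappa_i}\eta\,\mathrm{Leb}\{t:\varphi_i(t)\le0\}.$$
Then $u\in\mathcal C$, $|u|\le C$, and $u$ is supported in $S$.

### 6.1. The cost before time $1-\tau$

The integral of $\dot\varphi_i$ over $\{\varphi_i\le0\}$ is the total increment of $\min(\varphi_i,0)$, which is zero. By (2) and (9),
$$\int_0^1r_i\,dt=\int_{\{\varphi_i\le0\}}\big(\dot\varphi_i+K_{\eta,i}(\varphi)-v_i\big)dt=\eta u_i+O(\eta^{3/2}).$$
The function $r$ is supported in $J$, where $e^{-(1-t)Q}=\mathrm{Id}+O(\eta)$. So (5) and (9) give
$$a:=\int_0^{1-\tau}e^{-(1-t)Q}v\,dt=-\eta(u+m)+O(\eta^{3/2}).$$
By the Cauchy–Schwarz inequality,
$$a^\top\Sigma^{-1}a=\int_0^{1-\tau}\big(e^{-(1-t)Q}\Sigma^{-1}a\big)\cdot v\,dt\le\big(a^\top\Sigma^{-1}a\big)^{1/2}\Big(\int_0^{1-\tau}|v|^2dt\Big)^{1/2}.$$
Therefore
$$\frac12\int_0^{1-\tau}|v|^2dt\ge\eta^2q(u)-C\eta^{5/2}. \tag{10}$$

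### 6.2. The cost of leaving zero

Let $i\in S$, and let $t_i\in J$ be the last zero of $\varphi_i$. On $(t_i,1]$ we have $r_i=0$. Hence $v_i\ge\dot\varphi_i+\kappa_i'$ there, where $\kappa_i'=\kappa_i-C\eta>0$. It follows that
$$\tfrac12v_i^2\ge2\kappa_i'v_i-2\kappa_i'^2\ge2\kappa_i'\dot\varphi_i .$$
Integrating over $(t_i,1]$ gives $\frac12\int_Jv_i^2\,dt\ge2\kappa_i'\zeta_i\eta^2$. This charge does not depend on how long the coordinate stayed at zero, which is why the penalty is $\ell_0$. Together with (10),
$$\eta^{-2}V_\eta\ge q(u)+\sum_{i\in S}\lambda_i-C\sqrt\eta\ge\Phi(u)-C\sqrt\eta. \tag{11}$$
With (8), this proves the first assertion of Theorem 1.

For the second, take any sequence $\eta\to0$. Extract a subsequence along which $S$ is constant and $u\to\bar u$. The limit $\bar u$ is supported in $S$, so (8) and (11) give
$$\Phi(\bar u)\le q(\bar u)+\sum_{i\in S}\lambda_i\le\min\Phi .$$
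Thus $\bar u=u^*$. Since $\lambda_i>0$ on $E$, the set $S$ is the support of $u^*$. ∎

## 7. A different formulation: the pinned diffusion

We now take $\eta=\varepsilon$. The diffusion $X$ starts at $x_\varepsilon$ and has response $y_\varepsilon$. In this section, constants may depend on all the fixed data.

For $i\in E$, fix $\theta_i>0$ and put
$$\rho_i=\frac{\kappa_i(2\mu-\kappa_i)}\mu,\qquad z_i^\varepsilon=\frac{\varepsilon^2}{2\kappa_i}\log\frac{\rho_i}{\theta_i\varepsilon},\qquad u_i^\varepsilon=\frac{\kappa_i}\varepsilon\,(1-T_i)^+,$$
where $T_i$ is the first zero of $X_i$. For $i\notin E$, put $z_i^\varepsilon=z_i^0$ and $u_i^\varepsilon=0$. Let
$$\mathcal B_\varepsilon=\{\|X(1)-z^\varepsilon\|_\infty\le\varepsilon^3\}.$$

**Theorem 2.** *Assume (H). As $\varepsilon\to0$, the measures $(2\varepsilon^2)^{-d}\,\mathbb P(\{u^\varepsilon\in du\}\cap\mathcal B_\varepsilon)$ on $\mathcal C$ converge in total variation to*
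$$\Pi(du)=\frac{e^{-q(u)}}{\sqrt{\det(2\pi\Sigma)}}\prod_{i\in E}\big(\delta_0(du_i)+\theta_i1_{\{u_i>0\}}\,du_i\big).$$
*In particular $\mathbb P(\mathcal B_\varepsilon)\sim(2\varepsilon^2)^d\,\Pi(\mathcal C)$, and the law of $u^\varepsilon$ given $\mathcal B_\varepsilon$ converges in total variation to $\Pi/\Pi(\mathcal C)$.*

The limit is the posterior law of $u$ after observing the value $-m$ of an $N(u,\Sigma)$ variable. The prior is a spike-and-slab prior [17] with a flat slab on the positive half-line. The prefactor $\Pi(\mathcal C)$ is the marginal likelihood of this model.

We need one fact in dimension one.

**Lemma 2.** *Let $0<\kappa<2\mu$ and $\rho=\kappa(2\mu-\kappa)/\mu$. Let $p_s$ be the continuous transition density of $dZ=(-\kappa+2\mu1_{\{Z<0\}})\,ds+dW$. Then $e^{2\kappa b}p_s(0,b)$ is bounded on $\{s>0,\ b\ge1\}$, and tends to $\rho$ as $s/b\to\infty$ in this set.*

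**Proof.** The process is reversible and positive recurrent. Its invariant density equals $\rho e^{-2\kappa b}$ for $b\ge0$. Thus $e^{2\kappa b}p_s(0,b)=p_s(b,0)$.

The drift is bounded, so $p_s(a,b)\le Cs^{-1/2}e^{-(a-b)^2/(Cs)}$ for $s\le1$; see [3]. For $s\ge1$ we have $p_s(b,0)=\mathbb E_b\,p_1(Z_{s-1},0)\le C$. This proves boundedness.

The last identity and convergence to equilibrium give $p_s(0,0)\to\rho$. The hitting time $T$ of zero from $b$ has mean $b/\kappa$. For $s\ge2$, the strong Markov property and Markov's inequality give
$$p_s(b,0)=\mathbb E_b[p_{s-T}(0,0);\,T\le s/2]+O(b/s),$$
which tends to $\rho$. ∎

**Proof of Theorem 2.** Put $\tau=\varepsilon^{3/4}$ and $J=[1-\tau,1]$. Call an event *negligible* if its probability decays faster than every power of $\varepsilon$.

*Step 1: decoupling the coordinates on $J$.* Let $\tilde X$ have the same initial point and noise as $X$. Its drift is $-K_\varepsilon(x)$ before time $1-\tau$. On $J$, its $i$-th drift is $-\kappa_i+2\mu1_{\{x_i<0\}}$ for $i\in E$, and $-\kappa_i$ for $i\notin E$.

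Let $\mathcal G$ be the set of paths that stay within $\varepsilon^{7/8}$ of $x^0$ on $[0,1-\tau]$, and within $\varepsilon^{7/10}$ of $z^0$ on $J$. Suppose that $\sup_{[0,1]}|W|\le\varepsilon^{-1/16}$, which fails only on a negligible event. The linear equation then keeps $\tilde X$ within $C\varepsilon^{15/16}$ of $x^0$ up to time $1-\tau$. By (4) it stays positive, so $X=\tilde X$ up to that time. On $J$ both processes stay within $C\tau$ of $z^0$, because their drifts are bounded near $z^0$. So $\mathcal G^c$ is negligible for both laws.

Both drifts have linear growth, so the two laws are equivalent. On $\mathcal G$, the drifts agree before time $1-\tau$ and differ by $O(\varepsilon^{7/10})$ on $J$. Under either law, Girsanov's theorem writes the log-likelihood ratio as $\mathcal M_1\pm\frac12\langle\mathcal M\rangle_1$, with $\mathcal M$ a continuous local martingale. On $\mathcal G$,
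$$\langle\mathcal M\rangle_1\le C\varepsilon^{-2}\,\tau\,\varepsilon^{7/5}=C\varepsilon^{3/20}.$$
By the exponential martingale inequality, $\mathcal G\cap\{|\mathcal M_1|>\varepsilon^{1/20}\}$ is negligible. Hence the likelihood ratio is uniformly $1+o(1)$ outside a set that is negligible for both laws. It suffices to prove the theorem for $\tilde X$.

*Step 2: the position at time $1-\tau$.* Write $\tilde X(1-\tau)=z^0+\tau\kappa+\varepsilon G$. We have $x^0(1-\tau)=z^0+\tau\kappa+O(\tau^2)$ and $\tau^2=o(\varepsilon)$. So $G$ is Gaussian, with mean tending to $m$ and covariance tending to $\Sigma$. Its density $g_\varepsilon$ converges uniformly to the $N(m,\Sigma)$ density $g$, and $g_\varepsilon(w)\le Ce^{-|w|^2/C}$.

Up to a negligible event, $T_i$ is the first zero after time $1-\tau$, and we use this definition from now on. On the event of Step 1, for $i\in E$ and $t\in J$ with $t\le T_i$, we have $\tilde X_i(t)=\kappa_i(1-t)+O(\varepsilon^{15/16})$. We may therefore restrict to $|G|\le\varepsilon^{-1/8}$ and $|u^\varepsilon|\le\varepsilon^{-1/8}$.

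*Step 3: the last interval.* Given $G=w$, the coordinates are independent on $J$. Let $\mathcal N_s$ denote the $N(0,s)$ density, and let $z'$ range over the box defining $\mathcal B_\varepsilon$. A coordinate $i\in E$ starts from $a_i=\kappa_i\tau+\varepsilon w_i\sim\kappa_i\tau$. There are three cases.

1) For $i\notin E$, the density of $\tilde X_i(1)$ at $z_i'$ is $\varepsilon^{-1}\mathcal N_\tau\big(w_i-(z_i'-z_i^0)/\varepsilon\big)$.

2) For $i\in E$, the density of $\tilde X_i(1)$ on $\{u_i^\varepsilon=0\}$ is, by the reflection principle,
$$\varepsilon^{-1}\mathcal N_\tau(w_i-z_i'/\varepsilon)\,\big(1-e^{-2a_iz_i'/(\varepsilon^2\tau)}\big).$$
The last factor tends to $1$, because $z_i'/\varepsilon^2\to\infty$.

3) For $i\in E$ and $u_i>0$, put $s_i=\tau-\varepsilon u_i/\kappa_i\sim\tau$. We use the first passage density of Brownian motion with drift, the strong Markov property and Brownian scaling. They show that the joint density of $(u_i^\varepsilon,\tilde X_i(1))$ at $(u_i,z_i')$ is
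$$\frac{a_i}{\kappa_is_i}\,\mathcal N_{s_i}(w_i+u_i)\cdot\varepsilon^{-2}\,p_{u_i/(\kappa_i\varepsilon)}(0,z_i'/\varepsilon^2).$$
The choice of $z^\varepsilon$ gives $\varepsilon^{-1}e^{-2\kappa_iz_i'/\varepsilon^2}\to\theta_i/\rho_i$. By Lemma 2, the quantity $\varepsilon^{-1}p_{u_i/(\kappa_i\varepsilon)}(0,z_i'/\varepsilon^2)$ is uniformly bounded, and tends to $\theta_i$ for each fixed $u_i>0$.

In all three cases the density has the form $\varepsilon^{-1}c_i\,\mathcal N_{s_i}(w_i+u_i-\delta_i)$. Here $s_i$ and $\delta_i$ do not depend on $w$ and tend to zero uniformly. The factors $c_i$ are uniformly bounded. For fixed $u$, they tend to $\theta_i$ if $u_i>0$ and to $1$ otherwise, uniformly in $w$ and $z'$.

Multiply over $i$, integrate against $g_\varepsilon(w)\,dw$, and integrate $z'$ over the box, whose volume is $(2\varepsilon^3)^d$. After division by $(2\varepsilon^2)^d$, we obtain a density with respect to $\prod_{i\in E}(\delta_0+du_i)$. It converges pointwise to $g(-u)\prod_{u_i>0}\theta_i$, and it is bounded by $Ce^{-|u|^2/C}$. Dominated convergence finishes the proof. ∎

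## 8. Hardness of the large deviations

### 8.1. The transition cost

**Theorem 3.** *Let $\mu=1$ and $x=\mathbf 1$. Given rational $A$, $y$ and $z$, it is NP-hard to approximate $V(x,z)$ within any fixed factor. This holds even when all numerators and denominators are polynomially bounded.*

**Proof.** We use the following result of [7], in the form stated in [4]. Fix $\alpha>1$. Given $N$ subsets of $\{1,\dots,n\}$ and an integer $t$, it is NP-hard to distinguish between these two cases:

(a) some $t$ of the subsets partition $\{1,\dots,n\}$;

(b) every cover uses at least $\alpha t$ subsets.

The passage from covering to sparse regression is classical [18, 2]. Take an integer $\alpha\ge9$. Let $B$ be the incidence matrix, $f=\mathbf 1$ and $\lambda=1/(\alpha t)$. In case (a) we have $B\hat\beta=f$ and $|\hat\beta|\le\sqrt N$. Both conditions can be checked in polynomial time, so we may assume that they hold.

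In case (a), the indicator $\beta$ of the partition satisfies $\Psi(\beta)=1/\alpha$ and $|\beta|\le\sqrt N$. In case (b), every $\beta$ either leaves a point uncovered or has $\|\beta\|_0\ge\alpha t$. Hence $\min\Psi\ge1$.

Apply the construction of the Corollary with $k=3\alpha N$. By (7), $k^{-2}\min\Phi\le4/\alpha$ in case (a), and $k^{-2}\min\Phi\ge4/9$ in case (b). The number $M$ can be taken polynomial in $n$ and $N$. So we can choose a polynomially bounded integer $1/\eta$ with $M^j\sqrt\eta\le1/\alpha$. Theorem 1 then gives
$$(k\eta)^{-2}V_{k,\eta}\le5/\alpha\ \text{ in case (a)},\qquad(k\eta)^{-2}V_{k,\eta}\ge1/3\ \text{ in case (b)}.$$
Since $\alpha$ is arbitrary, the theorem follows. ∎

### 8.2. Fixed noise and nearly orthogonal designs

Theorem 3 uses singular designs and the limit $\varepsilon\to0$. The next result needs neither.

**Theorem 4.** *For every $\delta_0>0$ there are constants $a,b,c,\varepsilon_0>0$ with the following property. Fix $\varepsilon\in(0,\varepsilon_0]$, and let $\mu=1$, $y=0$ and $X(0)=a\mathbf 1$. The input is a symmetric rational $d\times d$ matrix $A$, with at most four nonzero entries in each row and $\|A-\mathrm{Id}\|\le\delta_0$. Then it is NP-hard to approximate*
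$$P=\mathbb P\Big(\frac1d\sum_{i=1}^dX_i(1)\ge b\Big)$$
*within the factor $\exp(cd/\varepsilon^2)$.*

For $\mu=0$, the same probability is a one-dimensional Gaussian tail. Under the invariant law it is a ratio of two integrals of log-concave functions, which can be approximated in randomised polynomial time [16].

Take two disjoint copies of a cubic graph. Let $d$ be the total number of vertices and $L$ the Laplacian, so that $0\le L\le6\,\mathrm{Id}$. For a rational $0<\delta\le\min(1/12,\delta_0/6)$ and for $0<\eta\le\frac12$, put
$$A=\mathrm{Id}-\delta L,\qquad a=e-1-e\eta,\qquad b=\eta/2 .$$
The matrices $A$ and $Q=A^2$ are doubly stochastic. Thus $Q\mathbf 1=\mathbf 1$, and $Q$ has norm $1$ on both $\ell_1$ and $\ell_2$. Let $Y$ solve the linear equation $dY=-K(Y)\,dt+\varepsilon\,dW$ with $Y(0)=a\mathbf 1$. Then
$$Y(1)=-\eta\mathbf 1+\varepsilon G,\qquad G\sim N(0,\Sigma).$$
Put $\Lambda=\eta^2d/\varepsilon^2$. From now on, $C$ and the constants implied by $O(\cdot)$ are absolute.

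**Lemma 3.** *If $\varepsilon\le\eta$, then with probability at least $1-2e^{-10\Lambda}$,*
$$\sum_{i=1}^d|X_i(1)-Y_i(1)^+|\le C\eta^{4/3}d .$$

**Proof.** Let $\tau=\eta^{2/3}$ and $J=[1-\tau,1]$. Set
$$\omega_i^*=\varepsilon\sup_{[0,1]}|W_i|,\qquad\omega_i'=\varepsilon\sup_{t\in J}|W_i(1)-W_i(t)| .$$
The vector $\omega'$ has the law of $\sqrt\tau\,\omega^*$, and $\mathbb E\exp(\frac14\sup W_i^2)<\infty$. By Chernoff's bound, with probability at least $1-2e^{-10\Lambda}$,
$$|\omega^*|^2\le C\eta^2d,\qquad|\omega'|^2\le C\tau\eta^2d .$$
We work on this event.

Compare $X$ with the noiseless solution $x^0(t)=(e^{1-t}-1)\mathbf 1$. By Lemma 1, the numbers $D_i=\sup|X_i-x_i^0|$ satisfy $|D|^2\le C\eta^2d$. Since $x_i^0(t)\ge1-t$, the inequality $X_i(t)\le0$ forces $1-t\le D_i$.

Let $r_i=1-\mathrm{sgn}(X_i)\in[0,2]$. Then $X(1)=Y(1)+\int_0^1e^{-(1-t)Q}r\,dt$. Put $\hat Y=X(1)-\int_0^1r\,dt$. The matrix $e^{-sQ}-\mathrm{Id}$ has norm at most $2s$ on $\ell_1$ for $s\le1$, so
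$$\|\hat Y-Y(1)\|_1\le2\int_0^1(1-t)\|r\|_1\,dt\le C|D|^2\le C\eta^2d .$$

It remains to compare $X_i(1)$ with $\hat Y_i^+$. They are equal if $X_i$ has no zero. Otherwise $\hat Y_i\le X_i(1)$ gives $|X_i(1)-\hat Y_i^+|\le|X_i(1)|$, and there are two cases.

1) If $D_i>\tau$, then $|X_i(1)|\le D_i\le D_i^2/\tau$.

2) If $D_i\le\tau$, the last zero of $X_i$ lies in $J$. After it, friction pushes $X_i$ towards zero. Hence $|X_i(1)|\le\omega_i'+\int_J|(QX)_i|\,dt$.

On $J$ we have $\|QX\|_1\le\|X\|_1\le C(\eta+\tau)d$. Summing over $i$, the total error is at most
$$C\big(\eta^2/\tau+\sqrt\tau\,\eta+\tau\eta+\tau^2\big)d\le C\eta^{4/3}d .\qquad∎$$

**Proof of Theorem 4.** For $S\subset\{1,\dots,d\}$, write $s=|S|/d$. For $h>0$ put
$$R_h=\max_{S\neq\emptyset}\frac{\mathbf 1_S^\top\Sigma\mathbf 1_S}{d\,(h+s)^2},\qquad R=R_{1/2}.$$
We have $\sigma_0\mathrm{Id}\le\Sigma\le\mathrm{Id}$ with $\sigma_0=(1-e^{-2})/2$. Hence $\frac15\le R\le\frac12$.

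The event $\{\sum_iY_i(1)^+\ge h\eta d\}$ is the union, over nonempty $S$, of the events $\{\varepsilon\,\mathbf 1_S\cdot G\ge\eta d(h+s)\}$. Its probability lies between the largest of these Gaussian tails and $2^d$ times that tail. For $\frac14\le h\le1$, its logarithm is therefore
$$-\frac{\Lambda}{2R_h}+O(d+\sqrt\Lambda).$$
Use this with $h=\frac12\pm C\eta^{1/3}$, for which $R_h=R\,(1+O(\eta^{1/3}))$, and apply Lemma 3. The exceptional probability $2e^{-10\Lambda}$ is of smaller order, because $1/(2R)\le\frac52$. When $\eta$ and $\varepsilon/\eta$ are small, we obtain
$$-\Lambda^{-1}\log P=\frac1{2R}+O\big(\eta^{1/3}+\varepsilon/\eta\big). \tag{12}$$

We now compute $R$. Expanding $\Sigma=\int_0^1e^{-2t(\mathrm{Id}-\delta L)^2}dt$ in operator norm gives
$$\Sigma=\sigma_0\mathrm{Id}+\sigma_1\delta L+O(\delta^2),\qquad\sigma_1=4\int_0^1te^{-2t}dt>0 .$$
The number $\mathbf 1_S^\top L\mathbf 1_S$ is the size of the cut defined by $S$. Write it as $\chi d$, and let $\chi^*\in[\frac34,\frac32]$ be the maximum of $\chi$. The identity
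$$\frac s{(\frac12+s)^2}=\frac12-\frac{(s-\frac12)^2}{2(\frac12+s)^2}$$
shows that
$$\frac{\sigma_0s+\sigma_1\delta\chi}{(\frac12+s)^2}\le\frac{\sigma_0}2+\sigma_1\delta\chi^*-\frac{2\sigma_0}9\big(s-\tfrac12\big)^2+C\delta\big|s-\tfrac12\big|\le\frac{\sigma_0}2+\sigma_1\delta\chi^*+C\delta^2 .$$
Some maximum cut has $s=\frac12$: take a maximum cut of the first copy and its complement in the second. Hence
$$R=\frac{\sigma_0}2+\sigma_1\delta\chi^*+O(\delta^2). \tag{13}$$

Choose $\eta=\delta^6$, $\varepsilon_0=\delta^8$ and $c=\eta^3$. By (12), an approximation of $P$ within the factor $e^{cd/\varepsilon^2}=e^{\eta\Lambda}$ determines $R$ up to $O(\delta^2)$. By (13), it determines $\chi^*$ up to $O(\delta)$. It thus gives the size of the maximum cut of the cubic graph within a factor $1+O(\delta)$.

There is an absolute $\alpha_0>1$ such that approximating this size within the factor $\alpha_0$ is NP-hard [1, 8]. Taking $\delta$ small enough finishes the proof. ∎
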